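# A Short Convergence Proof for an Approximation Scheme in Uncertain Minimax Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of the expected maximum over time of a running cost, for a linear system with random coefficients and controls in a compact convex set. Aragone, Gianatti, Lotito and Parente approximated this problem by sampling and Euler discretization. They proved that, for suitably chosen step sizes, accumulation points of the discrete minimizers are optimal. We give a short, self-contained proof of this theorem and of the convergence results that lead to it. The assumptions are theirs (bounded coefficients that are Lipschitz in time, a bounded initial state, and a $C^1$ cost with integrable growth bounds), except that the cost need not be convex. The proof rests on one error estimate for Euler's method and on the strong law of large numbers for real random variables. It shows that, almost surely, for every sequence of step sizes tending to zero, the optimal values converge and the discrete minimizers have weak accumulation points, all of which are optimal.

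**Keywords** Minimax control · Parametric uncertainty · Sample average approximation · Euler method · Epi-convergence

**Mathematics Subject Classification (2010)** 49K35 · 49M25 · 90C15

## 1 Introduction

This note concerns a linear control system whose coefficients and initial state depend on a random parameter. One control must serve all values of the parameter, and it is judged by the expectation of the largest cost along the trajectory. Aragone, Gianatti, Lotito and Parente [1] replace the expectation by an average over $M$ independent samples, and the dynamics by Euler's method with step $h$. Their main result [1, Theorem 17] states that, almost surely, there are steps $h_M\to0$ for which every accumulation point of the discrete minimizers solves the original problem. It is built on the convergence of the sampled problems [1, Theorems 13 and 14] and of the time discretization for a fixed sample [1, Theorem 16]. Our aim is to obtain all four results from one short argument.

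The proof in [1] treats the two approximations separately. For the sampling it follows [11]: it establishes measurability and Lipschitz continuity of the cost, and then quotes an epigraphical law of large numbers and a theorem on minimizers of epi-convergent functions. For the time discretization it combines an Euler error estimate with the density of step functions. A diagonal choice of $h_M$ joins the two limits.

Later work on the sampling step uses compactness. Scagliotti [12] proves $\Gamma$-convergence in the weak topology for ensembles of control-affine systems. Milz and Walter [10, Theorem 3.3] apply a uniform law of large numbers on the image of the feasible set under a compact operator, and obtain convergence of the values and optimality of weak accumulation points. This is the closest earlier argument that we know. Javeed and Milz [8] show that terminal costs are Lipschitz functions of the integrated control and deduce a central limit theorem. Rates for problems with a strongly convex regularization are given in [2, 9]. To reach the theorem of [1] along these lines, one needs a continuity result for the cost, an abstract limit theorem, and then a separate analysis of the time discretization.

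We observe that the analysis of the time discretization is enough by itself. An Euler trajectory is close to the exact trajectory of *every* measurable control that has nearly the same averages over the grid cells. For a given step, finitely many discrete controls therefore account for all admissible controls, and the ordinary law of large numbers can be applied to each of them. The same estimate gives the measurability and weak continuity of the cost, and it supplies the discrete competitors. No theory of epi-convergence, abstract uniform law, density argument or diagonal choice is needed.

The two devices that we combine are classical. Averaging over grid cells is standard in the discretization of control systems; see [6, 13] for error estimates of first and higher order. The passage from finitely many approximating functions to uniform convergence is the bracketing argument of Blum [3] and DeHardt [5], which we write out in full. Our contribution is to let the Euler scheme provide the brackets, so that a single lemma carries the whole proof.

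Section 2 lists the textbook facts that we use. Section 3 introduces the problems and proves the error estimate. Section 4 contains the convergence theorem. The optimality conditions and the descent algorithm of [1] are separate results and are not discussed.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\rightharpoonup$ for weak convergence in $L^2=L^2([0,T];\mathbb R^m)$. A weak (strong) accumulation point of a sequence is the limit of a weakly (strongly) convergent subsequence. The following notion is needed only to state the results of [1].

**Definition 1** Lower semicontinuous functions $J_M$ on a metric space *epi-converge* to $J$ if, at every point $u$, we have $\liminf J_M(u_M)\ge J(u)$ for all sequences $u_M\to u$, and $J_M(u_M)\to J(u)$ for at least one of them.

Our only probabilistic tool is the strong law of large numbers [7, Section 2.4].

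**Theorem 2** *Let $\omega_1,\omega_2,\dots$ be independent with common law $\mathbb P$, and let $\psi$ be a real $\mathbb P$-integrable function. Then, almost surely,*
$$\mathbb E_M\psi:=\frac1M\sum_{i=1}^M\psi(\omega_i)\longrightarrow\mathbb E\psi:=\int\psi\,\mathrm d\mathbb P .$$

We also use Grönwall's inequality, dominated convergence, and the weak sequential compactness of bounded closed convex subsets of $L^2$ [4, Chapter 3].

## 3 The Control Problems

### 3.1 The Uncertain Problem

Let $(\Omega,\mathcal A,\mathbb P)$ be a probability space, $T>0$, $x\in\mathbb R^r$, and let $U\subset\mathbb R^m$ be nonempty, compact and convex. The set $\mathcal U\subset L^2$ of measurable controls $u:[0,T]\to U$ is bounded, closed and convex. For $u\in\mathcal U$ and $\omega\in\Omega$, the state $y_u(\cdot,\omega)$ is the absolutely continuous solution of the linear equation
$$\dot y(t)=g(t,y(t),u(t),\omega),\qquad y(0)=x+\phi(\omega),$$
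where
$$g(t,y,w,\omega)=A(t,\omega)y+B(t,\omega)w+C(t,\omega).$$
Given $f:\mathbb R^r\times\Omega\to\mathbb R$, we put $F(u,\omega):=\max_{t\in[0,T]}f(y_u(t,\omega),\omega)$. The problem is
$$V:=\inf_{u\in\mathcal U}J(u),\qquad J(u):=\mathbb E\,F(u,\cdot).\tag{$P$}$$

The following assumptions are in force throughout.

**(A.1)** The functions $A,B,C,\phi$ are bounded and measurable in $\omega$. There is a measurable $L:\Omega\to[0,\infty)$ such that $A(\cdot,\omega)$, $B(\cdot,\omega)$ and $C(\cdot,\omega)$ are Lipschitz with constant $L(\omega)$.

**(A.2)** The function $f$ is measurable in $\omega$ and continuously differentiable in $y$. There is an integrable $C_f:\Omega\to[0,\infty)$ with $|\nabla_yf(y,\omega)|\le C_f(\omega)(1+|y|)$, and $f(\bar x,\cdot)$ is integrable for some $\bar x\in\mathbb R^r$.

These are the assumptions of [1], without the convexity of $f(\cdot,\omega)$ and the completeness of $\mathbb P$. As in [1], $L$ need not be integrable. Minimizers are always understood to be global.

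### 3.2 The Sampled and Discrete Problems

For $\omega_1,\dots,\omega_M\in\Omega$, the sampled problem is
$$V_M:=\inf_{u\in\mathcal U}J_M(u),\qquad J_M(u):=\mathbb E_MF(u,\cdot).\tag{$P_M$}$$

Let $H:=\{T/N:N=1,2,\dots\}$. For $h=T/N$, put $t_n=nh$, and let $\mathcal U^h$ be the set of controls $v\in\mathcal U$ that take a constant value $v^n$ on each cell $[t_n,t_{n+1})$. For $v\in\mathcal U^h$, the Euler states are
$$y_v^0(\omega)=x+\phi(\omega),\qquad y_v^{n+1}(\omega)=y_v^n(\omega)+h\,g(t_n,y_v^n(\omega),v^n,\omega).$$
With $F^h(v,\omega):=\max_{0\le n\le N}f(y_v^n(\omega),\omega)$, the discrete problem is
$$V_M^h:=\inf_{v\in\mathcal U^h}J_M^h(v),\qquad J_M^h(v):=\mathbb E_MF^h(v,\cdot).\tag{$P_M^h$}$$

### 3.3 The Error Estimate

Choose $a>0$ that bounds $|A|$, $|B|$ and $|Bw+C|$ for all $t$, $\omega$ and $w\in U$. Then $|g(t,y,w,\omega)|\le a(1+|y|)$. Set
$$R:=\Big(1+|\bar x|+\sup_\omega|x+\phi(\omega)|\Big)e^{aT},\qquad \mathcal B:=\{y\in\mathbb R^r:1+|y|\le R\}.$$
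The ball $\mathcal B$ contains $\bar x$. It contains all the states $y_u(t,\omega)$ by Grönwall's inequality, and all the Euler states because $1+|y_v^{n+1}|\le(1+ah)(1+|y_v^n|)$. Put $\ell(\omega):=L(\omega)(R+\max_{w\in U}|w|)$. For $y,z\in\mathcal B$ and $w\in U$, the assumptions give
$$|g(t,y,w,\omega)|\le aR,\qquad |g(s,y,w,\omega)-g(t,z,w,\omega)|\le\ell(\omega)|s-t|+a|y-z|,\tag{1}$$
$$|f(y,\omega)-f(z,\omega)|\le R\,C_f(\omega)\,|y-z|.\tag{2}$$

For $u\in\mathcal U$ and $h\in H$, let $\pi_hu$ be the step function of cell averages,
$$(\pi_hu)^n:=\frac1h\int_{t_n}^{t_{n+1}}u(s)\,\mathrm ds .$$
These averages lie in $U$, because $U$ is closed and convex. Thus $\pi_h$ maps $\mathcal U$ onto $\mathcal U^h$ and fixes every element of $\mathcal U^h$.

**Definition 3** A control $v\in\mathcal U^h$ *tracks* $u\in\mathcal U$ if $|v^n-(\pi_hu)^n|\le h$ for $n=0,\dots,N-1$.

**Lemma 4** *There is a measurable $\Lambda:\Omega\to[0,\infty)$ such that, for all $h\in H$ and $\omega\in\Omega$, and whenever $v\in\mathcal U^h$ tracks $u\in\mathcal U$,*
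$$|F(u,\omega)-F^h(v,\omega)|\le e_h(\omega):=R\,C_f(\omega)\min\{2R,\ \Lambda(\omega)h\}.\tag{3}$$
*The functions $e_h$ are integrable and decrease pointwise to $0$ as $h\downarrow0$, and $\mathbb Ee_h\to0$.*

*Proof* We omit $\omega$ and write $y=y_u$, $y^n=y_v^n$ and $d_n=|y(t_n)-y^n|$. Since $g$ is affine in the control,
$$y^{n+1}-y^n=\int_{t_n}^{t_{n+1}}g(t_n,y^n,u(s))\,\mathrm ds+hB(t_n)\big(v^n-(\pi_hu)^n\big),$$
and the last term has norm at most $ah^2$. We subtract this identity from
$$y(t_{n+1})-y(t_n)=\int_{t_n}^{t_{n+1}}g(s,y(s),u(s))\,\mathrm ds .$$
By (1), we have $|y(s)-y^n|\le d_n+aRh$ on the cell, so the two integrands differ by at most $\ell h+a(d_n+aRh)$. Hence
$$d_{n+1}\le(1+ah)\,d_n+ch^2,\qquad c:=\ell+a^2R+a .$$
As $d_0=0$, it follows that $d_n\le Ne^{aT}ch^2=Te^{aT}ch$ for all $n\le N$. With $\Lambda:=Te^{aT}c+aR$, we obtain
$$\big|y(t)-y^{\lfloor t/h\rfloor}\big|\le\min\{2R,\Lambda h\},\qquad t\in[0,T],$$
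where the bound $2R$ holds because both points lie in $\mathcal B$. As $t$ runs over $[0,T]$, the index $\lfloor t/h\rfloor$ takes exactly the values $0,\dots,N$. Applying (2) and taking maxima over $t$ gives (3). The remaining claims follow from $e_h\le2R^2C_f$ and dominated convergence. ∎

**Corollary 5** *The functions $F^h(v,\cdot)$ and $F(u,\cdot)$ are integrable. The functionals $J$ and $J_M$ are weakly sequentially continuous on $\mathcal U$. Problems $(P)$, $(P_M)$ and $(P_M^h)$ have solutions.*

*Proof* The Euler states are measurable in $\omega$, and $f$ is continuous in $y$ and measurable in $\omega$, so $F^h(v,\cdot)$ is measurable. By (2), its absolute value is at most $|f(\bar x,\cdot)|+2R^2C_f$. By (3), $F(u,\cdot)$ is the pointwise limit of $F^h(\pi_hu,\cdot)$ and lies within $e_h$ of it. It is therefore measurable and integrable.

Let $u_k\rightharpoonup u$ in $\mathcal U$ and fix $h\in H$. The cell averages of $u_k$ converge to those of $u$, so for large $k$ the control $\pi_hu$ tracks both $u$ and $u_k$. Then $|F(u_k,\cdot)-F(u,\cdot)|\le2e_h$ on $\Omega$. Applying $\mathbb E$ or $\mathbb E_M$ and letting $h\downarrow0$ proves the continuity.

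Finally, $\mathcal U$ is weakly sequentially compact, and $J_M^h$ is continuous on the compact set $\mathcal U^h\cong U^N$. Thus the three infima are attained. ∎

## 4 Convergence

To treat both approximations together, we regard $(P_M)$ as the discrete problem with step $0$. That is, we set $\mathcal U^0=\mathcal U$, $\pi_0u=u$, $J_M^0=J_M$, $V_M^0=V_M$ and $e_0=0$.

**Theorem 6** *Assume (A.1) and (A.2).*

**(i)** *For any $\omega_1,\dots,\omega_M\in\Omega$ there is a finite constant $K_M$, depending on these points, such that $|V_M^h-V_M|\le K_Mh$ for all $h\in H$.*

**(ii)** *Let $\omega_1,\omega_2,\dots$ be independent with law $\mathbb P$. There is an event of probability one on which the following statements hold for every sequence $h_M\to0$ in $H\cup\{0\}$.*

- **(a)** *We have $V_M^{h_M}\to V$ and*
$$\delta_M:=\sup_{u\in\mathcal U}\big|J_M^{h_M}(\pi_{h_M}u)-J(u)\big|\longrightarrow0 .$$
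- **(b)** *If $\bar u_M$ solves $(P_M^{h_M})$ for each $M$, then $J(\bar u_M)\to V$. The sequence $(\bar u_M)$ has weak accumulation points, and all of them solve $(P)$. In particular, every strong accumulation point solves $(P)$.*
- **(c)** *If $u_M\rightharpoonup u$ in $\mathcal U$, then $J_M(u_M)\to J(u)$. In particular, $J_M$ epi-converges to $J$ on $\mathcal U$ with the $L^2$ distance.*

*Proof* (i) Since $\pi_hu$ tracks $u$, Lemma 4 gives
$$\big|J_M^h(\pi_hu)-J_M(u)\big|\le\mathbb E_Me_h,\qquad u\in\mathcal U,\tag{4}$$
and this is trivially true for $h=0$ as well. As $\pi_h$ maps $\mathcal U$ onto $\mathcal U^h$, taking infima over $u$ yields $|V_M^h-V_M|\le\mathbb E_Me_h\le h\,\mathbb E_M[RC_f\Lambda]$.

(ii) For each $h\in H$, choose a finite subset of $U$ that comes within distance $h$ of every point of $U$. Let $\mathcal W^h$ be the set of controls in $\mathcal U^h$ with values in that subset. Then $\mathcal W^h$ is finite, and every $u\in\mathcal U$ is tracked by some $v\in\mathcal W^h$. The integrable functions
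$$e_h\quad\text{and}\quad F^h(v,\cdot),\qquad h\in H,\ v\in\mathcal W^h,$$
form a countable family. By Theorem 2, with probability one, $\mathbb E_M\psi\to\mathbb E\psi$ for every $\psi$ in this family. We work on this event, which does not depend on $(h_M)$.

Fix $h\in H$. If $v\in\mathcal W^h$ tracks $u$, then (3) gives
$$|J_M(u)-J(u)|\le\mathbb E_Me_h+\mathbb Ee_h+\big|(\mathbb E_M-\mathbb E)F^h(v,\cdot)\big| .$$
For large $M$ we have $h_M\le h$, and so $e_{h_M}\le e_h$. Adding (4) with step $h_M$, we get
$$\delta_M\le2\,\mathbb E_Me_h+\mathbb Ee_h+\max_{v\in\mathcal W^h}\big|(\mathbb E_M-\mathbb E)F^h(v,\cdot)\big| .$$
The maximum is over a fixed finite set, so $\limsup_M\delta_M\le3\,\mathbb Ee_h$. Letting $h\downarrow0$ shows that $\delta_M\to0$. Taking infima over $u$, as in (i), gives $|V_M^{h_M}-V|\le\delta_M$. This proves (a).

Since $\pi_{h_M}\bar u_M=\bar u_M$, we have
$$V\le J(\bar u_M)\le V_M^{h_M}+\delta_M\le V+2\delta_M .$$
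Now (b) follows from the weak sequential compactness of $\mathcal U$ and the weak sequential continuity of $J$.

Finally, (a) with $h_M\equiv0$ says that $J_M\to J$ uniformly on $\mathcal U$. Together with the weak sequential continuity of $J$, this gives (c). ∎

**Remark 7** Theorem 6 contains the four convergence theorems of [1].

- Theorem 13 of [1] is contained in (ii)(c).
- Theorem 14 follows from (ii)(a) and (ii)(b) with $h_M\equiv0$.
- Theorem 16 follows from (i). The order $h$ improves on the order $\sqrt h$ indicated in [1, Remark 18].
- Theorem 17 follows from (ii)(b) with any positive steps tending to zero, for instance $h_M=T/M$. In [1], the steps are selected according to the sample.

**Remark 8** The order in (i) cannot be improved, and strong accumulation points in (ii)(b) need not exist. Take $r=m=1$, $T=1$, $U=[-1,1]$, $\dot y=y$, $y(0)=1$ and $f(y,\omega)=y$. Then
$$V_M-V_M^h=e-(1+h)^{1/h}=\tfrac e2\,h+O(h^2).$$
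Every control is optimal in this example. The discrete minimizers $v^n=(-1)^n$ have $L^2$ norm $1$ and converge weakly to $0$ as $h\to0$, so they have no strong accumulation point.
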